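# Functional partial canonical correlation: exact limits of truncation and estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Renaut expressed the partial canonical correlations of three random functions as the singular values of an operator. We determine all possible limits of the classical partial canonical correlations of finite dimensional truncations, without assuming compactness or bounded invertibility. The limits consist of the true singular values together with arbitrary spurious values up to an explicit threshold. When the partial correlation operator is compact, spurious limits are absent if and only if at least one of the two correlation operators with the conditioning process is compact. If these two operators have essential norms at most $a$ and $b$, the smallest asymptotic error that an estimator can guarantee at every distribution is exactly $ab/2$.

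*Keywords:* essential norm; Hilbert space indexed process; partial correlation operator; spectral pollution

## 1. Introduction

Partial canonical correlation analysis (PCCA) applies canonical correlation analysis (CCA) to two random vectors after both have been regressed on a third (Roy [12]). Huang and Renaut [7] carried the method over to functional data. Their correlations are defined in infinite dimensions but are computed from finitely many coordinates. In this paper we determine exactly how the two are related.

Let $X_1,X_2,X_3$ be mean zero random elements of a real separable Hilbert space $\mathcal H$, with $\mathbb E\|X_i\|_{\mathcal H}^2<\infty$ and covariance operators $S_i$ of infinite rank. Let $M_i$ be the closure in $L^2$ of $\{\langle X_i,f\rangle_{\mathcal H}:f\in\mathcal H\}$. Inner products and norms without subscripts are those of $L^2$. We write $P_N$ for the orthogonal projection onto $N$, $P_N^\perp=I-P_N$ and $P=P_{M_1}$.

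The space $M_i$ is congruent to the reproducing kernel Hilbert space $\mathcal H(S_i)$. Under this congruence the operators of [7] become
$$C_{ij}=P_{M_i}|_{M_j},\qquad C_{ij.1}=C_{ij}-C_{i1}C_{1j}.$$
The main result of [7] (Theorem 3.1 there and the statement following it) identifies the partial canonical correlations $\rho_1\ge\rho_2\ge\cdots$ of $X_2$ and $X_3$ given $X_1$ with the singular values of
$$C_{33.1}^{-1/2}C_{32.1}C_{22.1}^{-1/2}.\tag{1.1}$$
The derivation uses compactness of all the $C_{ij}$, $i\ne j$, and bounded invertibility of $C_{22.1}$ and $C_{33.1}$. These are stated in [7] as consequences of its assumptions, but Example 2.1 below shows that they are additional restrictions.

Restrictions of this kind are common. Functional CCA and relative canonical analysis were developed by Eubank and Hsing [4] and Dauxois *et al.* [2], respectively. Fukumizu *et al.* [5] prove consistency of kernel CCA for a compact correlation operator. For conditional dependence, Fukumizu *et al.* [6] take all three correlation operators to be Hilbert–Schmidt, and Yamamoto and Terada [15] impose a Hilbert–Schmidt condition in multiple-set functional CCA.

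We assume only that no variable of $M_2$ or $M_3$ is perfectly predicted by $M_1$. Giving (1.1) a meaning in this generality is a simple application of Baker's factorization [1]. The new results are the following.

* There is a threshold $\tau$, given by a formula in the $C_{ij}$, such that the limits of truncated PCCA are exactly the sequences obtained by merging $(\rho_k)$ with a nonincreasing sequence in $[0,\tau]$ (Theorem 3.1). The compact setting of [7] has $\tau=0$.
* Compactness of just one of $C_{12}$ and $C_{13}$ gives convergence of every truncation and, under a fourth moment condition, consistent estimation (Corollary 3.1 and Theorem 4.1).
* Over the distributions for which $C_{12}$ and $C_{13}$ have essential norms at most $a$ and $b$, the optimal pointwise asymptotic error is exactly $ab/2$ (Theorem 4.2).

Spurious limits of this kind are known in numerical analysis as spectral pollution. From Levitin and Shargorodsky [8] and Lewin and Séré [9] we borrow the device of appending remote vectors to a trial space. Their results concern compressions of a fixed self-adjoint operator, for which pollution is confined to the convex hull of the essential spectrum. Truncating $X_1$ changes the operator itself, and pollution can occur here even when (1.1) is zero. Thams and Lundborg [14] express the bias from a fixed compression of the conditioning variable through partial $R^2$ values, and our upper estimate for $\tau$ uses the same kind of omitted variable calculation.

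Lundborg *et al.* [10] showed that conditional independence of Gaussian random functions has no nontrivial test of uniform level. Sutherland [13] ruled out pointwise consistent tests for general Euclidean distributions. Our lower bound combines concealment in many Gaussian coordinates, as in [10], with a diagonal argument of the type used in [13].

The next section treats two processes, where truncation is harmless. Section 3 contains the main theorem and Section 4 deals with estimation. The longer technical arguments are in the Appendix.

## 2. CCA

The material in this section is standard. For a bounded operator $T$, put
$$s_k(T)=\sup_{\dim F=k}\ \min_{w\in F,\ \|w\|=1}\|Tw\|,$$
with value zero if the domain has dimension less than $k$. These numbers decrease to the essential norm $\|T\|_e$, which vanishes exactly when $T$ is compact. Those exceeding $\|T\|_e$ are the eigenvalues of $|T|$ above $\|T\|_e$, with multiplicity. For each $\varepsilon>0$, the bound $\|Tw\|\le(\|T\|_e+\varepsilon)\|w\|$ holds on a subspace of finite codimension.

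The canonical correlations of two subspaces $U,V\subset L^2$ are $r_k(U,V)=s_k(T)$, where $T=P_{\bar V}|_{\bar U}$. We study them through the quadratic forms
$$q_c(u,v)=2\langle u,v\rangle-c\|u\|^2-c\|v\|^2.$$
The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is positive definite. It is unchanged by pulling back along a linear surjection. For a bounded form on a Hilbert space it is the rank of the positive part of the associated operator, and it can be computed on any dense subspace.

**Lemma 2.1.** *For $c>0$, the index of $q_c$ on $U\times V$ is $\#\{k:r_k(U,V)>c\}$.*

**Proof.** On $\bar U\oplus\bar V$ the form $2\langle u,v\rangle$ belongs to the operator $\begin{bmatrix}0&T^*\\T&0\end{bmatrix}$. By polar decomposition, its restriction to the spectral subspace for $(0,\infty)$ is unitarily equivalent to the corresponding restriction of $|T|$. ∎

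In particular, $r_k(U,V)$ is nondecreasing in $U$ and $V$.

**Proposition 2.1.** *Let $U,V$ be closed, and let $U_m,V_m$ be finite dimensional with $P_{U_m}\to P_U$ and $P_{V_m}\to P_V$ strongly. For every open interval $J\subset(0,\infty)$,*
$$\liminf_m\#\{k:r_k(U_m,V_m)\in J\}\ge\operatorname{rank}1_J(|T|).\tag{2.1}$$
*Hence $\liminf_m r_k(U_m,V_m)\ge r_k(U,V)$. If also $U_m\subset U$ and $V_m\subset V$, then $r_k(U_m,V_m)\to r_k(U,V)$.*

**Proof.** The positive contractions $H_m=P_{U_m}P_{V_m}P_{U_m}$ converge strongly to $H=P_UP_VP_U$. By polynomial approximation, $f(H_m)\to f(H)$ strongly for every continuous $f$. Choose $f$ with $f(t)\neq0$ exactly when $\sqrt t\in J$. Since rank is lower semicontinuous under strong convergence, (2.1) follows. For the other claims take $J=(c,\infty)$ and use monotonicity. ∎

**Example 2.1.** Let $(\phi_j)$ be an orthonormal basis of $\mathcal H$, let $e_j,u_j$ be independent standard normal variables, and let $0\le a_j<1$. Set
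$$X_1=\sum_j j^{-1}e_j\phi_j,\qquad X_2=\sum_j j^{-1}\Bigl(a_je_j+\sqrt{1-a_j^2}\,u_j\Bigr)\phi_j.$$
Then $M_1\cap M_2=\{0\}$, so there is no perfect correlation, and $C_{21}C_{12}$ is diagonal with entries $a_j^2$. If $a_j=1/2$, then $C_{12}$ is not compact. If $a_j\to1$, then $\|C_{12}\|=1$ and $C_{22.1}$ has no bounded inverse. Thus Theorem 2.1 and Proposition 2.1 of [7] need further hypotheses.

## 3. PCCA

From now on we impose the following condition. It is Assumption 2.1 of [7] for the pairs $(X_1,X_2)$ and $(X_1,X_3)$.

**Assumption 3.1.** $M_1\cap M_2=M_1\cap M_3=\{0\}$.

Put
$$U=\overline{P^\perp M_2},\quad V=\overline{P^\perp M_3},\quad\rho_k=r_k(U,V),\quad\rho_\infty=\lim_k\rho_k,\quad\kappa_i=\|C_{1i}\|_e.$$
Baker's factorization, applied to the residuals, gives the general form of (1.1).

**Proposition 3.1.** *There is a unique contraction $R:M_2\to M_3$ with $C_{32.1}=C_{33.1}^{1/2}RC_{22.1}^{1/2}$, and $\rho_k=s_k(R)$. For $i=2,3$, the operator $C_{ii.1}$ has a bounded inverse if and only if $\kappa_i<1$.*

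**Proof.** The maps $P^\perp|_{M_i}$ are injective. Their polar decompositions are therefore $J_iC_{ii.1}^{1/2}$, with $J_2:M_2\to U$ and $J_3:M_3\to V$ unitary. Take $R=J_3^*P_VJ_2$. Uniqueness holds because the square roots have dense ranges.

Invertibility of $C_{ii.1}$ means that $\|C_{1i}\|<1$. If $\kappa_i<1=\|C_{1i}\|$, then $1$ is an eigenvalue of $C_{i1}C_{1i}$, contrary to Assumption 3.1. ∎

A *truncation* is a sequence of finite dimensional subspaces $N_{im}\subset M_i$, $i=1,2,3$, with $P_{N_{im}}\to P_{M_i}$ strongly. Its partial canonical correlations, in Roy's sense, are
$$\rho_k^{(m)}=r_k\bigl(P_{N_{1m}}^\perp N_{2m},\,P_{N_{1m}}^\perp N_{3m}\bigr).$$
The truncation is *balanced* if the spaces increase with $m$ and $\dim N_{1m}=\dim N_{2m}=\dim N_{3m}$.

Retaining the first $m$ principal component scores of each process gives a balanced truncation. Conversely, given a balanced truncation, choose orthonormal bases $(\xi_{ij})_j$ of the $M_i$ adapted to it. The processes $\sum_jj^{-1}\xi_{ij}\phi_j$ have the same operators $C_{ij}$, and the $N_{im}$ are spanned by their leading scores.

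If $N\subset M_1$ is closed and $E=P-P_N$, then $P_N^\perp=P^\perp+E$. Therefore
$$q_c(P_N^\perp y,P_N^\perp z)=q_c(P^\perp y,P^\perp z)+q_c(Ey,Ez).\tag{3.1}$$
To control the last term, consider $c>0$ and real $\alpha,\beta$ with
$$(1-\alpha\beta)^2\le(c+\alpha^2)(c+\beta^2).\tag{3.2}$$
This says that the matrix with diagonal entries $c+\alpha^2$, $c+\beta^2$ and off-diagonal entries $\alpha\beta-1$ is positive semidefinite. Consequently
$$q_c(u,v)\le\|\alpha u+\beta v\|^2\qquad\text{for all }u,v\in L^2.\tag{3.3}$$
For every $N$, the form (3.1) is thus dominated on $M_2\oplus M_3$ by
$$g(y,z)=q_c(P^\perp y,P^\perp z)+\|P(\alpha y+\beta z)\|^2,$$
whose operator is
$$G_{c,\alpha,\beta}=\begin{bmatrix}\alpha^2C_{21}C_{12}-cC_{22.1}&C_{23.1}+\alpha\beta C_{21}C_{13}\\ C_{32.1}+\alpha\beta C_{31}C_{12}&\beta^2C_{31}C_{13}-cC_{33.1}\end{bmatrix}.$$

Call $c\in(0,1]$ *feasible* if, for some $\alpha,\beta$ satisfying (3.2), the positive part of $G_{c,\alpha,\beta}$ has finite rank. The value $1$ is feasible, with $\alpha=\beta=0$, and increasing $c$ preserves feasibility. Our threshold is
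$$\tau=\inf\{c:c\text{ is feasible}\}.\tag{3.4}$$

**Lemma 3.1.** *Let $c$ be feasible, with parameters $\alpha,\beta$. Then*
$$\rho_\infty\le c,\qquad(c+\alpha^2)\kappa_2^2\le c,\qquad(c+\beta^2)\kappa_3^2\le c.$$
*Moreover, $L(P^\perp y,P^\perp z)=P(\alpha y+\beta z)$ extends to a bounded operator $L:U\oplus V\to M_1$.*

**Proof.** The form $g$ has finite index and dominates $q_c(P^\perp y,P^\perp z)$, so Lemma 2.1 gives the first inequality. The second follows from the finite index of $g(y,0)=(c+\alpha^2)\|Py\|^2-c\|y\|^2$, and the third is symmetric.

If $\alpha\ne0$, then $\kappa_2<1$. By Proposition 3.1, $\|y\|$ is then at most a constant times $\|P^\perp y\|$ on $M_2$. The same reasoning applies to $\beta$ and $M_3$, so $L$ is bounded. ∎

The next two lemmas show that the domination by $g$ loses nothing. They are proved in the Appendix.

**Lemma 3.2.** *Let $0<c<\tau$, and let $\mathcal V\subset M_2\oplus M_3$ be a subspace of finite codimension. There are $(y,z)\in\mathcal V$ and an orthogonal projection $E$ of rank at most one, with range in $\operatorname{span}(Py,Pz)$, such that $P^\perp y+Ey$ and $P^\perp z+Ez$ are nonzero and have correlation greater than $c$.*

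A *block* $(D,y,z,E)$ consists of a finite dimensional space $D\subset L^2$ with $PD\subset D$, nonzero vectors $y\in M_2\cap D$ and $z\in M_3\cap D$, and an orthogonal projection $E$ of rank at most one with range in $PD$. Its *value* is $\operatorname{Corr}(P^\perp y+Ey,P^\perp z+Ez)$.

**Lemma 3.3.** *If $0<\gamma<\tau$ and $F\subset L^2$ is finite dimensional, there is a block of value $\gamma$ with $D\perp F$.*

We can now estimate $\tau$ by essential norms.

**Proposition 3.2.**
$$\max\Biggl\{\rho_\infty,\ \frac{\kappa_2\kappa_3}{1+\sqrt{(1-\kappa_2^2)(1-\kappa_3^2)}}\Biggr\}\le\tau\le\rho_\infty+(1-\rho_\infty)\kappa_2\kappa_3.$$

**Proof.** Let $c$ be feasible. By (3.2), $1\le|\alpha\beta|+\sqrt{(c+\alpha^2)(c+\beta^2)}$. Multiplying by $\kappa_2\kappa_3$ and using Lemma 3.1 gives
$$\kappa_2\kappa_3\le c\sqrt{(1-\kappa_2^2)(1-\kappa_3^2)}+c.$$
Together with $\rho_\infty\le c$, this proves the lower bound.

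For the upper bound let $0<c<\tau$ and $\varepsilon>0$. Apply Lemma 3.2 to a subspace of finite codimension on which
$$\|Py\|\le(\kappa_2+\varepsilon)\|y\|,\quad\|Pz\|\le(\kappa_3+\varepsilon)\|z\|,\quad\|P_VP^\perp y\|\le(\rho_\infty+\varepsilon)\|P^\perp y\|.$$
Put $a=\|Ey\|/\|P^\perp y+Ey\|$, and define $b$ likewise from $z$. Since $\|Ey\|\le\|Py\|$, we have $a\le\|Py\|/\|y\|\le\kappa_2+\varepsilon$. Similarly $b\le\kappa_3+\varepsilon$. Hence
$$c<ab+(\rho_\infty+\varepsilon)\sqrt{(1-a^2)(1-b^2)}\le\rho_\infty+(1-\rho_\infty)ab+\varepsilon.$$
Let $\varepsilon\downarrow0$ and $c\uparrow\tau$. ∎

For nonincreasing nonnegative sequences $\rho$ and $\gamma$, let $\rho\sqcup\gamma$ be the sequence whose $k$th term is the $k$th largest of $\rho_1,\dots,\rho_k,\gamma_1,\dots,\gamma_k$. Equivalently, for every $c\ge0$, its number of terms above $c$ is the sum of those numbers for $\rho$ and $\gamma$. This brings us to the main result.

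**Theorem 3.1.** *Under Assumption 3.1, with $\tau$ given by (3.4), the following hold.*

*(a) For every truncation and every $k$,*
$$\rho_k\le\liminf_m\rho_k^{(m)}\le\limsup_m\rho_k^{(m)}\le\max(\rho_k,\tau).$$

*(b) A sequence $\sigma$ is the termwise limit of $(\rho^{(m)}_k)_{k\ge1}$ for some truncation if and only if $\sigma=\rho\sqcup\gamma$ for a nonincreasing sequence $\gamma$ in $[0,\tau]$. The truncation can be taken to be balanced.*

*(c) The possible limits of $\rho_k^{(m)}$ fill the interval $[\rho_k,\max(\rho_k,\tau)]$. In particular, $\rho_k^{(m)}\to\rho_k$ for every truncation if and only if $\rho_k\ge\tau$.*

**Proof.** *Lower bound in (a).* The projection onto $P_{N_{1m}}^\perp N_{2m}$ is $P_{N_{1m}+N_{2m}}-P_{N_{1m}}$. The spaces $N_{1m}+N_{2m}$ lie in $M_1+M_2$ and approximate each of its elements. This projection therefore converges strongly to $P_{\overline{M_1+M_2}}-P=P_U$. The same holds for $V$, so Proposition 2.1 applies.

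*Upper bound in (a).* Suppose that $\max(\rho_k,\tau)<c<c'<1$ and that $\rho_k^{(m)}>c'$ for infinitely many $m$. We work along these $m$. Choose $\alpha,\beta$ making $c$ feasible, and let $L$ be as in Lemma 3.1.

By Lemma 2.1, $q_c\le0$ on a closed subspace $\mathcal K\subset U\oplus V$ of codimension less than $k$. The bounded form $\tilde g(x)=q_c(x)+\|Lx\|^2$ on $U\oplus V$ has the same finite index as $g$. Thus $\limsup_m\tilde g(w_m)\le0$ whenever $w_m\to0$ weakly.

The form $q_{c'}(P_{N_{1m}}^\perp y,P_{N_{1m}}^\perp z)$ is positive definite on some $k$ dimensional subspace of $N_{2m}\times N_{3m}$. That subspace contains a nonzero $(y,z)$ with $x_m=(P^\perp y,P^\perp z)\in\mathcal K$. By Assumption 3.1 we can normalize so that $\|x_m\|=1$. With $E_m=P-P_{N_{1m}}$, relations (3.1) and (3.3) give
$$c'-c<q_c(x_m)+\|E_mLx_m\|^2.$$
Pass to a subsequence along which $x_m\to x\in\mathcal K$ weakly, and put $w_m=x_m-x$. Then $q_c(x_m)=q_c(x)+q_c(w_m)+o(1)$. Also $E_mLx\to0$, because $E_m\to0$ strongly. It follows that
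$$c'-c\le q_c(x)+\tilde g(w_m)+o(1).$$
The right side has nonpositive upper limit, which is a contradiction.

*Necessity in (b).* Let $\sigma$ be a termwise limit and put $\sigma_\infty=\lim_k\sigma_k$. Part (a) and Proposition 3.2 give $\rho_\infty\le\sigma_\infty\le\tau$.

For $r>\sigma_\infty$, apply (2.1) to an interval about $r$ whose closure lies above $\sigma_\infty$ and contains no other value of $\sigma$. For large $m$, the number of $\rho_k^{(m)}$ in this interval is the multiplicity of $r$ in $\sigma$. So $r$ occurs in $\sigma$ at least as often as in $\rho$. For $r>\tau$ the multiplicities agree, since (a) gives $\sigma_k=\rho_k$ whenever either exceeds $\tau$.

Let $\gamma$ list the surplus terms above $\sigma_\infty$ in nonincreasing order. If this list is finite, follow it by infinitely many copies of $\sigma_\infty$. Then $\gamma$ lies in $[0,\tau]$ and $\sigma=\rho\sqcup\gamma$.

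*Sufficiency in (b).* Fix orthonormal bases $(\xi_{im})_m$ of the $M_i$ and start from $N_{i0}=\{0\}$. At stage $m$ put
$$F_i=N_{i,m-1}+\mathbb R\xi_{im},\qquad F=F_1+F_2+F_3+PF_2+PF_3.$$
For each $j\le m$ with $\gamma_j>0$, Lemma 3.3 provides a block $(D_j,y_j,z_j,E_j)$ of value $m\gamma_j/(m+1)$. We choose the $D_j$ successively, orthogonal to $F$ and to one another. Define
$$N_{1m}=PF\oplus\bigoplus_j(PD_j\ominus\operatorname{ran}E_j),\quad N_{2m}=F_2+\operatorname{span}\{y_j\},\quad N_{3m}=F_3+\operatorname{span}\{z_j\}.$$
The map $P_{N_{1m}}^\perp$ equals $P^\perp$ on $F$ and $P^\perp+E_j$ on $D_j$. It leaves each of these orthogonal spaces invariant. Hence
$$\bigl(\rho_k^{(m)}\bigr)_k=\bigl(r_k(P^\perp F_2,P^\perp F_3)\bigr)_k\ \sqcup\ \tfrac m{m+1}(\gamma_1,\dots,\gamma_m,0,0,\dots).$$

Adjoining to one $N_{im}$ a vector of $M_i$ orthogonal to $N_{1m}+N_{2m}+N_{3m}$ does not change this sequence. We do so repeatedly until the three dimensions agree. The result is a balanced truncation. By Proposition 2.1, the displayed sequence converges termwise to $\rho\sqcup\gamma$.

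Part (c) follows from (a) and from (b) with constant sequences $\gamma$. ∎

**Corollary 3.1.** *If $C_{12}$ or $C_{13}$ is compact, then $\rho_k^{(m)}\to\rho_k$ for all $k$ and all truncations. When $R$ is compact, the converse also holds.*

**Proof.** Convergence for all $k$ and all truncations is equivalent to $\tau\le\rho_\infty$. Apply Proposition 3.2. ∎

**Corollary 3.2.** *If $\rho_k>\max(\rho_{k+1},\tau)$, then for every truncation the projection onto the first $k$ partial canonical variables of either process converges in norm to its untruncated counterpart.*

**Proof.** Take $\max(\rho_{k+1},\tau)<c<c'<\rho_k$ and a continuous $f$ equal to $0$ on $[0,c^2]$ and to $1$ on $[c'^2,1]$. In the notation of Proposition 2.1, the projections in question are $f(H_m)$, for large $m$, and $f(H)$. Both have rank $k$. By strong convergence, their squared Hilbert–Schmidt distance $2k-2\operatorname{tr}f(H_m)f(H)$ tends to zero. ∎

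We close the section by showing that both bounds in Proposition 3.2 are attained.

**Example 3.1.** Let $e_j,e_j',u_j,v_j$ be independent standard normal variables. Let $M_1$ be spanned by the $e_j$ and $e_j'$, and $M_2$ by the variables $a_je_j+\sqrt{1-a_j^2}\,u_j$. Suppose that $a_j,b_j\in[0,1)$ converge to $a,b\in[0,1]$.

(i) Let $M_3$ be spanned by the $b_je_j+\sqrt{1-b_j^2}\,v_j$. Then $R=0$, $\kappa_2=a$ and $\kappa_3=b$. Retaining the indices $j\le m$ in $M_1$ and $j\le m+1$ in $M_2$ and $M_3$ gives $\rho_1^{(m)}=a_{m+1}b_{m+1}$. Theorem 3.1 and Proposition 3.2 yield $\tau=ab$.

(ii) Take $a_j=a\in(0,1)$ and $b\in(0,1)$, and let $M_3$ be spanned by the $be_j'+\sqrt{1-b^2}\,v_j$. Put
$$c=\frac{ab}{1+\sqrt{(1-a^2)(1-b^2)}},\qquad\alpha=\frac{\sqrt{c(1-a^2)}}a,\qquad\beta=\frac{\sqrt{c(1-b^2)}}b.$$
Then $G_{c,\alpha,\beta}=0$ and (3.2) holds with equality, so $\tau=c$. Here $X_2$ and $X_3$ are independent, both marginally and given $X_1$. Nevertheless, every nonincreasing sequence in $[0,c]$ is a limit of truncated PCCA.

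## 4. Estimation

Let $\mathcal P$ be the class of laws satisfying the preceding assumptions and
$$\mathbb E\xi^4\le K(\mathbb E\xi^2)^2,\qquad\xi\in M_1+M_2+M_3,$$
for some finite $K$ that may depend on the law. Gaussian laws satisfy this inequality with $K=3$.

Given $n$ independent observations, choose integers $m_n\to\infty$ with $m_n^2/n\to0$. We use the principal component scheme of [7], with sample splitting and standardization added.

1. From the first $\lfloor n/2\rfloor$ observations, compute $m_n$ leading eigenvectors of each uncentered sample covariance operator $\hat S_i$.
2. Compute the corresponding scores of the remaining observations. Regress the $X_2$ and $X_3$ scores on the $X_1$ scores, without intercept.
3. Let $\hat\rho_k$ be the $k$th canonical correlation between the column spaces of the two residual matrices.

To state the converse, we attach a family $\mathcal G_k\subset\mathcal P$ to each Gaussian triple. It consists of the laws of Gaussian triples $(X_1',X_2,X_3)$ in which $X_1'$ spans $M_1'\oplus W$. Here $M_1'\subset M_1$ is closed and has codimension at most $k$, and $W$ is independent of $(X_1,X_2,X_3)$. Thus the conditioning process loses at most $k$ directions and is mixed with noise. This leaves $\kappa_2$ and $\kappa_3$ unchanged.

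**Theorem 4.1.** *(a) For every law in $\mathcal P$, the distance from $\hat\rho_k$ to $[\rho_k,\max(\rho_k,\tau)]$ tends to zero in probability. In particular, $\hat\rho_k$ is consistent whenever $\rho_k\ge\tau$.*

*(b) If a Gaussian triple has $\rho_k<\tau$, then every sequence of estimators $t_n$ satisfies*
$$\sup_{\mu\in\mathcal G_k}\ \limsup_{n\to\infty}\ \mathbb E_\mu|t_n-\rho_k(\mu)|\ge\frac{\tau-\rho_k}2.$$

The proof is in the Appendix. The supremum in (b) is taken after the limit, so the unfavorable law does not vary with $n$. The two parts combine to give an exact error.

**Theorem 4.2.** *For $a,b\in[0,1]$, let $\mathcal P(a,b)$ consist of the laws in $\mathcal P$ with $\kappa_2\le a$ and $\kappa_3\le b$. For every $k$,*
$$\inf_{(t_n)}\ \sup_{\mu\in\mathcal P(a,b)}\ \limsup_{n\to\infty}\ \mathbb E_\mu|t_n-\rho_k(\mu)|=\frac{ab}2.$$
*The value is the same on the subclass of Gaussian laws with $\operatorname{rank}R\le k$.*

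**Proof.** Proposition 3.2 gives $\max(\rho_k,\tau)\le\rho_k+ab$. By Theorem 4.1(a) and boundedness, $t_n=\hat\rho_k-ab/2$ has asymptotic error at most $ab/2$.

If $ab>0$, apply Theorem 4.1(b) to Example 3.1(i), where $\rho_k=0$ and $\tau=ab$. Its family $\mathcal G_k$ lies in $\mathcal P(a,b)$. For a member of that family, the residuals of $y$ and $z$ have covariance $\langle Ey,Ez\rangle$, where $E=P-P_{M_1'}$. Hence its operator $R$ has rank at most $k$. ∎

For $a=b=1$, no estimator has a better guarantee than the constant $1/2$.

## 5. Summary

The singular value description of partial canonical correlation remains valid without compactness or bounded inverses. Its relation to finite dimensional PCCA is governed by the single number $\tau$. Every truncation recovers $\rho_k$ when $\rho_k\ge\tau$, while arbitrary spurious values can appear below $\tau$. Theorems 4.1 and 4.2 show that a different estimator cannot remove this obstruction.

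Several conditioning processes are covered by taking $M_1$ to be their joint closed span. We have not addressed rates of convergence, which would require quantitative approximation assumptions.

## Technical Appendix

We begin with a fact about quadratic forms. For matrices it is a version of Petersen's lemma [11], and it is closely related to Duffin's theory of overdamped systems [3]. We include a proof valid in any dimension.

**Lemma A.1.** *Let $p$ be a quadratic form on a real vector space, and let $A,B$ be nonzero linear maps from that space into a Hilbert space. If $p(x)+\|Ax\|\|Bx\|\le0$ for all $x$, then for some $s>0$,*
$$p_s(x):=p(x)+\tfrac12\bigl(s^2\|Ax\|^2+s^{-2}\|Bx\|^2\bigr)\le0\quad\text{for all }x.$$

**Proof.** Suppose that $O_s=\{p_s>0\}$ is nonempty for every $s$. Put $d_s(x)=s\|Ax\|-s^{-1}\|Bx\|$. Since $p_s\le d_s^2/2$, the function $d_s$ has no zero on $O_s$.

If $x,x'\in O_s$, one of the segments from $x$ to $\pm x'$ lies in $O_s$: choose the sign that makes the cross term of $p_s$ nonnegative. As $d_s$ is even and continuous on segments, it has a single sign on $O_s$. Testing at a fixed $x\in O_s$ shows that this sign is locally constant in $s$, hence constant.

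However, if $Ax\neq0$, then $x\in O_s$ and $d_s(x)>0$ for large $s$. If $Bx'\ne0$, then $x'\in O_s$ and $d_s(x')<0$ for small $s$. This is a contradiction. ∎

**Proof of Lemma 3.2.** Write $c=\sin2\vartheta$ with $0<\vartheta<\pi/4$. For $x=(y,z)$ set
$$Ax=P(y\cos\vartheta-z\sin\vartheta),\qquad Bx=P(z\cos\vartheta-y\sin\vartheta).$$
If $E$ projects onto a subspace of $M_1$, then $q_c(Ey,Ez)=2\langle EAx,EBx\rangle$. Let $E$ project onto the span of $\|Bx\|Ax+\|Ax\|Bx$, so that $E=0$ if this vector vanishes. The half-angle formula gives
$$q_c(Ey,Ez)=\langle Ax,Bx\rangle+\|Ax\|\|Bx\|.$$

Positivity of $q_c(u,v)$ implies that $u,v$ are nonzero with correlation greater than $c$. So, if the lemma fails, (3.1) shows that $p(x)+\|Ax\|\|Bx\|\le0$ on $\mathcal V$, where
$$p(x)=q_c(P^\perp y,P^\perp z)+\langle Ax,Bx\rangle.$$
If neither $A$ nor $B$ vanishes on $\mathcal V$, Lemma A.1 yields $s>0$ with
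$$q_c(P^\perp y,P^\perp z)+\tfrac12\|sAx+s^{-1}Bx\|^2\le0\quad\text{on }\mathcal V.\tag{A.1}$$
If one of them vanishes on $\mathcal V$, it has finite rank on $M_2\oplus M_3$, and so $C_{12}$ and $C_{13}$ have finite rank. We can then shrink $\mathcal V$, keeping its codimension finite, so that both $A$ and $B$ vanish on it. In that case (A.1) holds with $s=1$.

The left side of (A.1) is $g(y,z)$ for
$$\alpha=\frac{s\cos\vartheta-s^{-1}\sin\vartheta}{\sqrt2},\qquad\beta=\frac{s^{-1}\cos\vartheta-s\sin\vartheta}{\sqrt2}.$$
With $h=(s^2+s^{-2})/2$, we have $\alpha^2+\beta^2=h-c$ and $2\alpha\beta=1-ch$. Thus $c(\alpha^2+\beta^2)+2\alpha\beta=1-c^2$, which is equality in (3.2). By (A.1), $g$ has finite index. Hence $c$ is feasible, contrary to $c<\tau$. ∎

**Proof of Lemma 3.3.** Replace $F$ by $F+PF$, so that $F$ and $F^\perp$ are invariant under $P$. Apply Lemma 3.2 with $c=\gamma$ and $\mathcal V=\{(y,z):y,z\perp F\}$, obtaining $y_0,z,E$. The space $D_0=\operatorname{span}(y_0,z,Py_0,Pz)$ is invariant under $P$ and orthogonal to $F$.

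Choose a nonzero $y_1\in M_2$ orthogonal to $F+D_0$, and put $D=D_0+\operatorname{span}(y_1,Py_1)$. For $0\le t\le1$, the quadruple $(D,(1-t)y_0+ty_1,z,E)$ is a block with $D\perp F$. Its value is continuous in $t$, exceeds $\gamma$ at $t=0$, and is zero at $t=1$. It therefore equals $\gamma$ for some $t$. ∎

We now turn to estimation.

**Proof of Theorem 4.1(a).** By the strong law, $\|\hat S_i-S_i\|_{\rm op}\to0$ almost surely. Let $\Pi_i$ project onto the $m_n$ selected eigenvectors, and let $\lambda_{ij}$ be the ordered eigenvalues of $S_i$. For $f\in\mathcal H$, Weyl's inequality gives
$$\langle f-\Pi_if,S_i(f-\Pi_if)\rangle_{\mathcal H}\le\bigl(\lambda_{i,m_n+1}+2\|\hat S_i-S_i\|_{\rm op}\bigr)\|f\|_{\mathcal H}^2\to0.$$
Thus the spaces $N_{in}=\{\langle X_i,f\rangle_{\mathcal H}:f\in\operatorname{ran}\Pi_i\}$, with the first half of the sample held fixed, almost surely form a truncation. By Theorem 3.1(a), it suffices to prove that $\hat\rho_k-\rho_k^{(n)}\to0$ in probability.

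Condition on the first half, and take an orthonormal basis of $N=N_{1n}+N_{2n}+N_{3n}$. It has at most $3m_n$ elements. Its empirical Gram matrix $\hat\Gamma$ on the second half satisfies
$$\mathbb E\|\hat\Gamma-I\|_{\rm HS}^2\le18Km_n^2/n.$$
Hence $\varepsilon=\|\hat\Gamma-I\|_{\rm op}\to0$ in probability.

When $\varepsilon<1$, empirical squared norms on $N$ lie within factors $1\pm\varepsilon$ of the true ones. Taking infima shows that the same holds for $\delta(w)=\operatorname{dist}(w,N_{1n})^2$. Evaluated at the residuals of $y$ and $z$, the form $q_c$ equals
$$\tfrac{1-c}2\,\delta(y+z)-\tfrac{1+c}2\,\delta(y-z).$$
For $0<c\le1$, its empirical version $\hat q_c$ differs from this by at most $2\varepsilon(\delta(y)+\delta(z))$. Thus $q_{c+2\varepsilon}\le\hat q_c\le q_{c-2\varepsilon}$ as forms on $N_{2n}\times N_{3n}$. Lemma 2.1 now gives $|\hat\rho_k-\rho_k^{(n)}|\le2\varepsilon$. ∎

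For part (b) we construct laws in which directions of $M_1$ are concealed in noise. Fix $c\in(\rho_k,\tau)$. Lemma 3.3 gives infinitely many blocks of value $c$ with mutually orthogonal spaces $D$. Fewer than $k$ of them have $E=0$, since otherwise $\rho_k\ge c$, and we discard those. Index the others by $(j,l)$, with $j\ge1$ and $1\le l\le k$, and let $e_{jl}$ be a unit vector in the range of the corresponding $E$. For each $j$, orthogonality of the blocks shows that the $k$th partial canonical correlation given $M_1\ominus\operatorname{span}(e_{j1},\dots,e_{jk})$ is at least $c$.

Let $\eta_{jl}$ be independent infinite sequences of independent standard normal variables, independent of the triple. Let each $\theta_{jl}\in\ell^2$ be either zero or a finitely supported unit vector, and set
$$\zeta_{jl}=\eta_{jl}+(e_{jl}-\theta_{jl}\cdot\eta_{jl})\theta_{jl}.$$
The coordinates of the $\zeta_{jl}$, together with a fixed orthonormal basis of $M_1\ominus\overline{\operatorname{span}}\{e_{jl}\}$, are independent standard normal variables. List them in a fixed order as $\omega_1,\omega_2,\dots$, and put
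$$X_1^\theta=\sum_ii^{-1}\omega_i\phi_i.$$
This process spans the orthogonal sum of a noise space and $M_1\ominus\overline{\operatorname{span}}\{e_{jl}:\theta_{jl}=0\}$.

Now let $d=(d_j)$ have entries in $\{1,2,\dots,\infty\}$. If $d_j=\infty$, put $\theta_{jl}=0$. Otherwise draw the $\theta_{jl}$ independently and uniformly from the unit sphere of the first $d_j$ coordinates. Let $Q_d^n$ be the law of $n$ observations of $(X_1^\theta,X_2,X_3)$ that are independent given $\theta$. We write $\mathrm{TV}$ for total variation distance, the supremum of the difference in probability over events.

**Lemma A.2.** *There are numbers $\varepsilon_n(h)$, depending only on $n,h,k$ and tending to zero as $h\to\infty$, with the following property. If $d$ and $d'$ differ only in that $d_j=h$ and $d'_j=\infty$, then $\mathrm{TV}(Q_d^n,Q_{d'}^n)\le\varepsilon_n(h)$.*

**Proof.** Condition on the $n$ copies of the original triple, and on all remaining randomness except $\theta_{jl}$ and the first $h$ coordinates of the copies of $\eta_{jl}$, for $l\le k$. What is left to observe is $k$ conditionally independent $n\times h$ matrices.

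Fix $l$, and let $w\in\mathbb R^n$ contain the values of $e_{jl}$. Under $d'$ the corresponding matrix $Y$ is a standard Gaussian matrix $Y_0$. Under $d$ it is $w\theta^T+Y_0(I-\theta\theta^T)$, with $\theta$ uniform on the sphere. Both laws are invariant under right multiplication by orthogonal matrices. Their distance is therefore the distance between the two laws of $YY^T$.

Let $\mathsf W$ be an independent $n\times n$ standard Wishart matrix with $\nu=h-1$ degrees of freedom. The two laws of $YY^T$ are those of $w'w'^T+\mathsf W$ and $ww^T+\mathsf W$, where $w'$ is an independent standard normal vector. Write $\delta_h(w)=\mathrm{TV}(ww^T+\mathsf W,\mathsf W)$. Since $w$ is also standard normal, the triangle inequality allows us to take $\varepsilon_n(h)=2k\,\mathbb E\delta_h(w)$.

For $\nu>n+1$ and fixed $w$, the Wishart density shows that the likelihood ratio of $ww^T+\mathsf W$ to $\mathsf W$ is
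$$\Lambda(S)=(1-w^TS^{-1}w)_+^{(\nu-n-1)/2}\,e^{w^Tw/2}.$$
As $\nu\to\infty$ we have $\mathsf W/\nu\to I$ in probability, so $\Lambda(\mathsf W)\to1$ in probability. Hence $\delta_h(w)=\mathbb E(1-\Lambda(\mathsf W))_+\to0$. Bounded convergence completes the proof. ∎

**Proof of Theorem 4.1(b).** We may assume that $0\le t_n\le1$. Let $\Delta$ be the supremum in the statement, and write $Qt$ for the expectation of $t$ under $Q$.

If every entry of $d$ is finite, the laws being mixed belong to $\mathcal G_k$ and have $k$th partial canonical correlation $\rho_k$. If exactly one entry is infinite, they belong to $\mathcal G_k$ and that correlation is at least $c$. In these two cases, respectively, Fatou's lemma gives
$$\limsup_nQ_d^nt_n\le\rho_k+\Delta,\qquad\liminf_nQ_d^nt_n\ge c-\Delta.\tag{A.2}$$

Start with $d^0_j=j$ and $j_0=n_0=0$. At stage $r\ge1$ make the following choices.

1. Choose $j_r>j_{r-1}$ with $\varepsilon_{n_i}(j_r)\le2^{-r}$ for $1\le i<r$. Entry $j_r$ of $d^{r-1}$ still equals $j_r$. Change it to $\infty$ to obtain $\tilde d^r$.
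2. Using (A.2), choose $n_r>n_{r-1}$ with $Q^{n_r}_{\tilde d^r}t_{n_r}\ge c-\Delta-2^{-r}$.
3. Choose a finite $h_r$ with $\varepsilon_{n_i}(h_r)\le2^{-r}$ for $1\le i\le r$. Change entry $j_r$ to $h_r$ to obtain $d^r$.

The $d^r$ converge entrywise to a sequence $d$ with finite entries. For $s\ge r$, Lemma A.2 gives
$$\mathrm{TV}\bigl(Q^{n_r}_{d^s},Q^{n_r}_{\tilde d^r}\bigr)\le2^{-r}+2\sum_{i>r}2^{-i}=3\cdot2^{-r}.$$
Consider an event determined by the observations of $X_2$, $X_3$ and finitely many $\omega_i$. Its probabilities under $Q_{d^s}^{n_r}$ and $Q_d^{n_r}$ agree for large $s$. Such events form an algebra generating the Borel $\sigma$-field, so the last bound also holds with $d$ in place of $d^s$. Therefore
$$Q_d^{n_r}t_{n_r}\ge c-\Delta-4\cdot2^{-r}.$$
By (A.2), $\rho_k+\Delta\ge c-\Delta$. Letting $c\uparrow\tau$ gives $\Delta\ge(\tau-\rho_k)/2$. ∎
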